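# Why Rectified Power Unit Networks Need Not Fail and Which Networks Must: Criticality with Non-Centered Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks with the Rectified Power Unit (RePU) are known to have no critical initialization, as are softplus, sigmoid and monomial networks. These results assume centered parameters. We ask which activations still fail when the parameters remain independent and Gaussian but may have nonzero means, of order $1/n$ for the weights at width $n$. At infinite width we give a complete answer. Apart from affine functions and absolute values, an activation $\sigma$ fails if and only if
$$\int_{\mathbb R}\big(\sigma'(z)-\alpha\operatorname{sgn}z\big)^2dz\le 4\alpha\,\sigma(0)\quad\text{for some }\alpha\in\mathbb R .$$
For every other activation, a weight mean in every second layer places the network at the edge of chaos with any prescribed parallel multiplier. For RePU of every order $p>1$, one distribution can be used in all hidden layers. At finite width, the resulting RePU networks preserve gradients up to any depth $o(n)$. They preserve their kernel for $\exp(\Theta(n^{1/p}))$ layers, against $O(\log n)$ layers with centered weights.

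## 1 Introduction

### 1.1 Activation Functions and Criticality

Signals in a wide random network follow a deterministic recursion from layer to layer (Poole et al., 2016; Schoenholz et al., 2017). Near a fixed point, the parallel susceptibility $\chi_\parallel$ multiplies perturbations of the kernel, and the perpendicular susceptibility $\chi_\perp$ multiplies squared gradients.

Two tuning conditions are in use. Roberts et al. (2022) call a network critical if $\chi_\parallel=\chi_\perp=1$, and find that sigmoid, softplus and nonlinear monomials admit no such tuning. Hayou et al. (2019) require $\chi_\perp=1$ at a fixed point to which the kernel converges, and give sufficient conditions for activations with $\sigma(0)=0$ and $\sigma'(0)\ne0$. We treat both conditions.

### 1.2 Rectified Power Unit

For the RePU $\sigma(z)=z_+^p$, Kim and Kang (2024) show that $\chi_\parallel/\chi_\perp=(2p-1)/p$ for every kernel. They conclude that RePU cannot be made critical, and replace it by the modified unit (MRePU) $z(1+z)_+^p$, operated at a kernel that shrinks with the depth.

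Related instabilities have also been addressed by changing the activation. Examples are affine transformations (Martens et al., 2021), clipping (Price et al., 2024) and random mixtures (Lesser and Chowdhury, 2026).

The ratio $(2p-1)/p$ is an obstruction because $\chi_\parallel$ is an eigenvalue of the linearized recursion, and this depends on the weights having mean zero. We therefore ask: *is the failure caused by the activation or by the centering, and which activations fail for every independent Gaussian initialization?*

### 1.3 Non-Centered Weights

Stabilizing a power law by a negative mean coupling is an idea from neuroscience (Ahmadian et al., 2013). The closest earlier work is Kadmon and Sompolinsky (2015). For continuous-time recurrent networks with rectified power laws, they find that inhibition can postpone the runaway of the activity until after the onset of chaos. Their stability condition (41) reads $\det(I-J)>0$ in the notation of Section 2.2. Because depth is discrete, that condition is not sufficient here, and strong inhibition is itself unstable.

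In feedforward networks, Hoedt and Klambauer (2023) study signal propagation with the non-centered weights of input-convex architectures. Singh and Sreejith (2021) use anti-correlated weights to give ReLU a chaotic phase.

Two of our tools have precedents elsewhere. In control theory, a periodic feedback gain can place eigenvalues that a constant gain cannot (Aeyels and Willems, 1992). The energy used in Section 5 resembles the Gaussian-weighted energies of Giga and Kohn (1985) and Weiss (1999). Their monotonicity formulas concern solutions of parabolic equations, whereas ours holds for an arbitrary activation.

### 1.4 Our Contribution

- **Critical RePU networks:** For every $p>1$ we give a layer-independent initialization with $\chi_\perp=1$ at an attracting fixed point, and one that is exactly critical (Theorem 8). For $p=2$, a stable choice is $W_{ij}\sim\mathcal N(-2/n,\,1/(2n))$ and $b_i\sim\mathcal N(1,\,1/4)$.
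- **An explicit rule for general activations:** A weight mean in every second layer makes the parallel multiplier a free parameter (Proposition 6). The rule applies to RePU and MRePU at every positive kernel, independently of the depth.
- **A complete classification:** Every activation belongs to one of three explicit classes, which decide whether it can be made critical and whether it can be made stable (Theorem 12). This is our main result. To our knowledge, no necessary and sufficient condition of this kind was known.
- **Finite-width guarantees:** The stable initializations preserve gradients whenever the depth is small compared with the width. For RePU they extend the lifetime of the kernel from $O(\log n)$ to $\exp(\Theta(n^{1/p}))$ layers, and the exponent $1/p$ is optimal (Proposition 5 and Theorem 9).

## 2 Preliminary

This section defines the networks and extends the usual susceptibilities to non-centered weights. Constants $c,C>0$ may change from line to line and never depend on the width or the depth.

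### 2.1 Networks and Initialization

**Definition 1 (Activation and network).** An *activation* is a non-constant, locally Lipschitz function $\sigma:\mathbb R\to\mathbb R$ with $|\sigma'(z)|\le Ce^{C|z|}$ almost everywhere. For a nonzero input $x\in\mathbb R^{n_0}$, $n_0\ge2$, the preactivations $z^{(l)}\in\mathbb R^n$ are
$$z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(l+1)}=W^{(l+1)}\sigma(z^{(l)})+b^{(l+1)} .$$
RePU denotes $\sigma(z)=z_+^p$ with real $p>1$.

**Definition 2 (Independent Gaussian initialization).** All parameters are independent, and for $l\ge2$,
$$W^{(l)}_{ij}\sim\mathcal N\big(m_W^{(l)}/n,\ C_W^{(l)}/n\big),\qquad b^{(l)}_i\sim\mathcal N\big(m_b^{(l)},\ C_b^{(l)}\big),$$
with $C_W^{(l)}>0$ and $C_b^{(l)}\ge0$. The weights are *centered* if every $m_W^{(l)}$ is zero.

In the first layer, $W^{(1)}_{ij}\sim\mathcal N(0,C_W^{(1)}/n_0)$ and $b_i^{(1)}=\mu^{(1)}$. Thus $z_i^{(1)}\sim\mathcal N(\mu^{(1)},K^{(1)})$ with $K^{(1)}=C_W^{(1)}\|x\|^2/n_0$.

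### 2.2 Effective Theory with Non-Centered Weights

**States and susceptibilities.** A *state* is a pair $s=(\mu,K)\in\mathbb R\times(0,\infty)$, and $\langle\psi\rangle$ denotes the expectation of $\psi(z)$ for $z\sim\mathcal N(\mu,K)$. For exponentially bounded $\psi$, this expectation is smooth in $s$. For $\psi=\sigma$ and $\psi=\sigma^2$ we have
$$\partial_\mu\langle\psi\rangle=\langle\psi'\rangle,\qquad \partial_K\langle\psi\rangle=\frac{\langle(z-\mu)\psi'\rangle}{2K}=\frac12\partial_\mu^2\langle\psi\rangle. \tag{1}$$
Put $f=\langle\sigma\rangle$ and $g=\langle\sigma^2\rangle$, and write their partial derivatives as subscripts. The map of a layer and its Jacobian are
$$F(s)=\big(m_b+m_Wf,\ C_b+C_Wg\big),\qquad 
J=DF=\begin{pmatrix}m_Wf_\mu& m_Wf_K\\ C_Wg_\mu& C_Wg_K\end{pmatrix}. \tag{2}$$
The susceptibilities are $\chi_\parallel=C_Wg_K$ and $\chi_\perp=C_W\langle\sigma'^2\rangle$. We write $F_l$ for the map with the hyperparameters of layer $l$.

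**The recursion at finite width.** Fix $v\perp x$ with $\|v\|=\|x\|$. The derivative of the network in the direction $v$ is given by
$$\dot z^{(1)}=W^{(1)}v,\qquad \dot z^{(l+1)}=W^{(l+1)}\big(\sigma'(z^{(l)})\odot\dot z^{(l)}\big).$$
Let a bar denote the average over the neurons of layer $l$. With the hyperparameters of layer $l+1$, set
$$S_{l+1}=\big(m_b+m_W\overline{\sigma},\ C_b+C_W\overline{\sigma^2}\big),\quad 
\dot S_{l+1}=\big(m_W\overline{\sigma'\dot z},\ 2C_W\overline{\sigma\sigma'\dot z}\big),\quad 
Q_{l+1}=C_W\overline{\sigma'^2\dot z^2}.$$
The initial values are $S_1=(\mu^{(1)},K^{(1)})$, $\dot S_1=0$ and $Q_1=K^{(1)}$. Up to the factor $C_W/n$, the quantity $Q_{l+1}$ is the squared norm of the derivative of $\sigma(z^{(l)})$.

Let $\mathbb E_l$ denote expectation given the first $l-1$ layers, which determine $S_l=(\mu,K)$, $\dot S_l=(\dot\mu,\dot K)$ and $Q_l$. Conditionally, the pairs $(z_i^{(l)},\dot z_i^{(l)})$ are i.i.d. Gaussian, with means $\mu,\dot\mu$, variances $K,Q_l$ and covariance $\dot K/2$. When $K>0$ we may therefore write
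$$\dot z=\dot\mu+\frac{\dot K}{2K}(z-\mu)+\sqrt{Q_l-\frac{\dot K^2}{4K}}\;\xi,$$
with $\xi\sim\mathcal N(0,1)$ independent of $z$. By (1),
$$\mathbb E_lS_{l+1}=F_{l+1}(S_l),\quad \mathbb E_l\dot S_{l+1}=DF_{l+1}(S_l)\dot S_l,\quad \mathbb E_lQ_{l+1}=\chi_\perp(S_l)Q_l+O(|\dot S_l|^2), \tag{3}$$
uniformly for $S_l$ in a compact set of states.

**Infinite width.** As $n\to\infty$ at fixed depth, the law of large numbers and (3) give the following limits in probability. The state $S_l$ tends to $s^{(l)}=(\mu^{(l)},K^{(l)})$, where $s^{(l+1)}=F_{l+1}(s^{(l)})$. Moreover $\dot S_l\to0$, and $Q_{L+1}/Q_1$ tends to the *gradient factor*
$$G_L=\prod_{l=1}^{L}C_W^{(l+1)}\langle\sigma'^2\rangle_{s^{(l)}} .$$

**Definition 3 (Edge, criticality and stability).** Consider an initialization whose hyperparameters are periodic in $l\ge2$ and whose maps $F_l$ all fix a state $s_\star=(\mu_\star,K_\star)$. It is *at the edge* if $\chi_\perp(s_\star)=1$ in every layer. Its *parallel multipliers* are the eigenvalues of the product of the Jacobians at $s_\star$ over one period. An initialization at the edge is

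- *critical* if one multiplier equals $1$ and the other has modulus less than $1$;
- *stable* if both multipliers have modulus less than $1$.

For centered weights and period one, the multipliers are $0$ and $\chi_\parallel$, so criticality means $\chi_\parallel=\chi_\perp=1$ as usual. Under a stable initialization, every trajectory starting near $s_\star$ converges to it exponentially, and $G_L$ has a finite positive limit.

In statements about finite width we scale the first layer so that $S_1=s_\star$, and we write
$$T_\varepsilon=\min\{l:|S_l-s_\star|>\varepsilon\}.$$

**Summary of Framework.** An initialization is at the edge exactly when, with all averages taken at $s_\star$,
$$C_W=\frac1{\langle\sigma'^2\rangle},\qquad C_b=K_\star-\frac{\langle\sigma^2\rangle}{\langle\sigma'^2\rangle},\qquad m_b^{(l)}=\mu_\star-m_W^{(l)}\langle\sigma\rangle. \tag{4}$$
The weight means remain free. The only constraint is $C_b\ge0$, and $C_b$ has the sign of the *energy*
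$$\mathcal E(\mu,K):=\sqrt{\frac{2\pi}{K}}\Big(K\langle\sigma'^2\rangle-\langle\sigma^2\rangle\Big)=\int_{\mathbb R}\Big(\sigma'^2-\frac{\sigma^2}{K}\Big)e^{-(z-\mu)^2/2K}dz \tag{5}$$
at $s_\star$. If $\sigma(\mu)=0$, Gaussian integration by parts applied to $\sigma^2/(z-\mu)$ gives
$$K\langle\sigma'^2\rangle-\langle\sigma^2\rangle=K\Big\langle\Big(\sigma'-\frac{\sigma}{z-\mu}\Big)^2\Big\rangle\ge0. \tag{6}$$
Two questions remain: how the weight means move the multipliers (Section 4), and whether a state of positive energy exists (Section 5).

## 3 Failure of Centered Weights

### 3.1 Susceptibility Calculation

We first record that the calculation of Kim and Kang (2024) is unaffected by the bias mean. Put
$$\kappa=\frac{2p-1}{p}\in(1,2).$$

**Proposition 4.** For RePU, $\chi_\parallel=\kappa\chi_\perp$ at every state. Hence no initialization with centered weights is critical or stable.

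*Proof.* By (1), $g_K=p(2p-1)\langle z_+^{2p-2}\rangle$, while $\langle\sigma'^2\rangle=p^2\langle z_+^{2p-2}\rangle$. At the edge with centered weights, every Jacobian (2) is therefore lower triangular with diagonal $(0,\kappa)$. $\square$

### 3.2 Escape at Finite Width

Starting exactly at the fixed point does not help, because fluctuations of size $n^{-1/2}$ are amplified.

**Proposition 5.** Consider a RePU network at the edge with centered weights. For every sufficiently small $\varepsilon>0$ there is $C$ such that $\mathbb P(T_\varepsilon\le C\log n)\to1$.

*Proof.* Here $S_l=(\mu_\star,K_\star+\Delta_l)$, and
$$\Delta_{l+1}=H(\Delta_l)+\eta_{l+1},\qquad H(0)=0,\quad H'(0)=\kappa,$$
where $H$ is smooth and $\eta_{l+1}$ is an average of $n$ conditionally i.i.d. centered variables. Fix $1<\beta<\kappa$, and take $\varepsilon<K_\star$ so small that $|H(\Delta)|\ge\beta|\Delta|$ for $|\Delta|\le\varepsilon$.

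For fixed $k\ge2$, the central limit theorem and induction show that $\sqrt n\,\Delta_k$ converges in law to a centered Gaussian $N_k$ of variance
$$C_W^2\big(\langle\sigma^4\rangle-\langle\sigma^2\rangle^2\big)\sum_{j=0}^{k-2}\kappa^{2j}.$$
This variance tends to infinity with $k$.

For $L>k$, on the event $\{T_\varepsilon>L\}$ we have
$$\varepsilon\ge|\Delta_L|\ge\beta^{L-k}\big(|\Delta_k|-R_k\big),\qquad R_k:=\sum_{j>k}\beta^{k-j}|\eta_j|\,1_{\{T_\varepsilon\ge j\}} .$$
Moreover $\mathbb ER_k\le Cn^{-1/2}$ with $C$ independent of $k$. Take $L=\lceil\log n/\log\beta\rceil$. Then $T_\varepsilon>L$ implies $\sqrt n|\Delta_k|\le\sqrt nR_k+\varepsilon\beta^kn^{-1/2}$. For every $A>0$, it follows that
$$\limsup_{n\to\infty}\mathbb P(T_\varepsilon>L)\le C/A+\mathbb P(|N_k|\le A+1).$$
Let $k\to\infty$ and then $A\to\infty$. $\square$

## 4 Non-Centered Initialization

With a nonzero weight mean, an excess in the kernel shifts the mean preactivation of the next layer, and this shift changes the kernel one layer later. In this section we use the delayed effect to offset the direct amplification by $\chi_\parallel$.

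### 4.1 Susceptibility Calculation

The *alternating initialization* with state $s_\star$ and parameter $m$ is given by (4), with $m_W^{(l)}=m$ for even $l$ and $m_W^{(l)}=0$ for odd $l$.

**Proposition 6.** Let $\sigma$ be an activation and $s_\star$ a state at which
$$\mathcal E>0,\qquad f_K\ne0,\qquad g_\mu\ne0 . \tag{7}$$
For any $\Lambda\in\mathbb R$, the alternating initialization with
$$m=\frac{\Lambda-\chi_\parallel^2}{C_W\,f_K\,g_\mu} \tag{8}$$
is at the edge, has $C_b>0$, and has multipliers $0$ and $\Lambda$. In particular, it is critical for $\Lambda=1$ and stable for $|\Lambda|<1$.

*Proof.* The first two claims follow from (4) and (5). The Jacobian over one period is
$$\begin{pmatrix}0&0\\ C_Wg_\mu&\chi_\parallel\end{pmatrix}
\begin{pmatrix}mf_\mu&mf_K\\ C_Wg_\mu&\chi_\parallel\end{pmatrix}
=\begin{pmatrix}0&0\\ *&\chi_\parallel^2+mC_Wf_Kg_\mu\end{pmatrix},$$
and (8) makes its last entry equal to $\Lambda$. $\square$

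**Corollary 7.** For RePU and MRePU, Proposition 6 applies at $s_\star=(0,K_\star)$ for every $K_\star>0$.

*Proof.* Both activations vanish at $0$ and are not linear on $(0,\infty)$, so $\mathcal E>0$ by (6). For $z>0$, the function $\sigma(z)+\sigma(-z)$ is strictly increasing and $\sigma(z)^2>\sigma(-z)^2$. Hence $f_K=\langle z\sigma'\rangle/(2K_\star)>0$ and $g_\mu=\langle z\sigma^2\rangle/K_\star>0$. $\square$

**The quadratic unit.** Take RePU with $p=2$ and $s_\star=(0,1)$, and put $\omega=\sqrt{2/\pi}$. Then (4) and (2) give
$$C_W=\frac12,\qquad C_b=\frac14,\qquad m_b=-\frac{m_W}2,\qquad J=\begin{pmatrix}\omega m_W& m_W/2\\ 2\omega&3/2\end{pmatrix}.$$
The following table compares four choices of the weight mean.

| Weight mean $m_W$ | Multipliers | Behavior |
|---|---|---|
| $0$ in every layer | $0,\ 3/2$ | unstable |
| $-5/(4\omega)$ in even layers only | $0,\ 1$ | critical |
| $-9/(4\omega)$ in even layers only | $0,\ 0$ | stable |
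| $-2$ in every layer | $\approx0.85,\ -0.94$ | stable |

In the last row, the multipliers are the roots of $\lambda^2-(3/2-2\omega)\lambda-\omega$.

### 4.2 A Layer-Independent Rule for RePU

Alternation cannot be avoided in general. For $\sigma(z)=e^z$ at the edge, we have $f_K=f_\mu/2$ and $C_Wg_\mu=\chi_\parallel=2$. Hence $\det(I-J)=-1$ for every $m_W$, and every layer-independent choice has a real multiplier greater than $1$. For RePU, however, a constant mean suffices at every order.

**Theorem 8.** Consider RePU of order $p>1$. Let $K_\star>0$, $t\ge\sqrt p$ and $\mu_\star=-t\sqrt{K_\star}$. Use (4) with the same weight mean $m$ in every layer, and put $m_0=-\kappa/\langle\sigma'\rangle$. Then $C_b\ge(1-1/p)^2K_\star>0$, and the following hold.

(i) For $m=m_0$ the initialization is stable. Its multipliers are $\pm\lambda$, where
$$0\le\lambda\le\min\Big\{1-\frac1{2p},\ \frac{2\sqrt p}{t}\Big\}.$$

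(ii) For some $m\in(m_0,0)$ the initialization is critical.

*Proof.* By homogeneity we may rescale the preactivations and assume $K_\star=1$.

**Step 1: moments.** Let $\phi$ be the standard Gaussian density. Put $M_k=\int_0^\infty z^k\phi(z+t)\,dz$ for $k>-1$, and $r_k=M_k/M_{k-1}$ for $k>0$. Integration by parts gives $M_{k+1}=-tM_k+kM_{k-1}$ for $k>0$, that is,
$$r_k\,(t+r_{k+1})=k. \tag{9}$$
By Hölder's inequality $\log M_k$ is convex in $k$, so $r_k$ is nondecreasing. The recurrence also gives $M_{2p}\le(2p-1)M_{2p-2}$, and hence
$$C_b=1-\frac{M_{2p}}{p^2M_{2p-2}}\ge\Big(1-\frac1p\Big)^2 .$$

**Step 2: the multipliers.** By (1) and (4),
$$f_\mu=pM_{p-1},\quad f_K=\tfrac12p(p-1)M_{p-2},\quad g_\mu=2pM_{2p-1},\quad C_W=\frac1{p^2M_{2p-2}} .$$
Using (9) with $k=p-1$ and $k=2p-1$, we obtain
$$\frac{C_Wf_Kg_\mu}{f_\mu}=\frac{(p-1)\,r_{2p-1}}{p\,r_{p-1}}=\kappa\,\frac{t+r_p}{t+r_{2p}} .$$
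For $m=m_0$, the trace of $J$ is $m_0f_\mu+\kappa=0$. The multipliers are therefore $\pm\lambda$, with
$$\lambda^2=-\det J=\kappa^2-\kappa\,\frac{C_Wf_Kg_\mu}{f_\mu}=\kappa^2\,\frac{r_{2p}-r_p}{t+r_{2p}}\ge0 .$$

**Step 3: the bound.** By (9) and monotonicity,
$$2r_p=\frac{2p}{t+r_{p+1}}\ge\frac{2p}{t+r_{2p+1}}=r_{2p},\qquad r_{2p}(t+r_{2p})\le2p .$$
The first inequality gives
$$\lambda^2\le\frac{\kappa^2}{2}\cdot\frac{r_{2p}}{t+r_{2p}} .$$
Since $t^2\ge p$, the second gives $r_{2p}\le t$, and so $\lambda\le\kappa/2=1-1/(2p)$. It also gives $r_{2p}/(t+r_{2p})\le2p/t^2$, and so $\lambda\le2\sqrt p/t$. This proves (i).

**Step 4: criticality.** The determinant of $J$ is proportional to $m$, so $\det J\in[-\lambda^2,0]$ for $m\in[m_0,0]$. The quantity $\det(I-J)$ equals $1-\kappa<0$ at $m=0$ and $1-\lambda^2>0$ at $m=m_0$. It vanishes at an intermediate $m$, where the multipliers are $1$ and $\det J\in(-1,0]$. $\square$

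### 4.3 Stability at Finite Width

We now show that stability persists when the depth grows with the width.

**Theorem 9.** Let $\sigma$ be an activation with a stable initialization, and let $0<\varepsilon<\min\{1,K_\star\}$.

(i) There is $C$ such that, for all $n$ and $L$,
$$\mathbb P\Big(T_\varepsilon\le L\ \text{ or }\ \max_{l\le L}\Big|\frac{Q_l}{Q_1}-1\Big|>\varepsilon\Big)\le C\,\frac Ln .$$

(ii) If $\sigma$ is RePU of order $p>1$, there are $c,C>0$ such that
$$\mathbb P\big(e^{cn^{1/p}}\le T_\varepsilon\le e^{Cn^{1/p}}\big)\to1 .$$
The upper bound on $T_\varepsilon$ holds for every RePU initialization at the edge, stable or not.

*Proof.* Put $X_l=(S_l-s_\star,\dot S_l)\in\mathbb R^4$. Let $A_l$ act as $DF_{l+1}(s_\star)$ on $\mathbb R^2$, and on each of the two components of $\mathbb R^4$. Write $A_{l,k}=A_{l+k-1}\cdots A_l$, with $A_{l,0}=I$.

**Step 1: contraction.** By stability and periodicity, $\|A_{l,k}\|\le C\rho_0^k$ for some $\rho_0\in(0,1)$. Choose $\rho_0<\rho_1<\rho<1$ and define the norms
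$$|y|_l=\sum_{k\ge0}\rho_1^{-k}|A_{l,k}y| .$$
They satisfy $|y|\le|y|_l\le C|y|$ and $|A_ly|_{l+1}\le\rho_1|y|_l$. By (3), $\mathbb E_lX_{l+1}=A_lX_l+O(|X_l|^2)$ near $0$. For sufficiently small $\delta\in(0,\varepsilon]$ we therefore have
$$|\mathbb E_lX_{l+1}|_{l+1}\le\rho|X_l|_l,\qquad |F_{l+1}(s)-s_\star|_{l+1}\le\rho|s-s_\star|_l, \tag{10}$$
whenever $|X_l|\le\delta$ and $|s-s_\star|\le\delta$, respectively.

Let $T$ be the first $l$ with $|X_l|>\delta$ or $|Q_l/Q_1-1|>\varepsilon$. For (i) it suffices to bound $\mathbb P(T\le L)$.

On $\{T>l\}$, the deviations of $X_{l+1}$ and $Q_{l+1}$ from their conditional means are averages of $n$ conditionally i.i.d. centered variables with bounded fourth moments. Their conditional $L^4$ norms are thus at most $Cn^{-1/2}$.

Let $a_l$ be the $L^2$ norm of $|X_l|_l\,1_{\{T\ge l\}}$. Then $a_1=0$, and (10) gives $a_{l+1}\le\rho a_l+Cn^{-1/2}$. Hence
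$$\mathbb E\big[|X_l|^2\,1_{\{T\ge l\}}\big]\le C/n . \tag{11}$$
Chebyshev's inequality and a union bound give $\mathbb P(T\le L,\ |X_T|>\delta)\le CL/n$.

**Step 2: the gradient.** Write $\chi_\perp(S_l)=1+\gamma(X_l)+O(|X_l|^2)$, where $\gamma$ is linear. We remove the linear term by the standard device of a corrector. The functionals $\Gamma_l=\sum_{k\ge0}\gamma\circ A_{l,k}$ are uniformly bounded and satisfy $\Gamma_l=\gamma+\Gamma_{l+1}\circ A_l$. Put
$$Y_l=Q_l\big(1+\Gamma_l(X_l)\big).$$
On $\{T>l\}$, the moment bounds of Step 1 show that $Y_{l+1}$ has conditional variance $O(1/n)$. Together with (3), they also give
$$\begin{aligned}\mathbb E_lY_{l+1}&=Q_l\big(1+\gamma(X_l)\big)\big(1+\Gamma_{l+1}(A_lX_l)\big)+O(|X_l|^2+1/n)\\&=Y_l+O(|X_l|^2+1/n).\end{aligned}$$

Consider the Doob decomposition of $(Y_{l\wedge T}-Y_1)_{l\le L}$. Its martingale part has second moment $O(L/n)$. By (11), its predictable part has expected total variation $O(L/n)$. The inequalities of Chebyshev and Markov give
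$$\mathbb P\big(|Y_{L\wedge T}/Y_1-1|\ge\varepsilon/2\big)\le CL/n .$$

We may assume that $\delta$ was chosen with $\delta\sup_l\|\Gamma_l\|\le\varepsilon/4$. If $T\le L$ and $|X_T|\le\delta$, then $|Q_T/Q_1-1|>\varepsilon$, and hence $|Y_T/Y_1-1|\ge\varepsilon/2$. With Step 1 this proves (i).

**Step 3: the lower bound in (ii).** By (10), the state can pass from $|S_l-s_\star|_l\le\delta$ to $|S_{l+1}-s_\star|_{l+1}>\delta$ only if some coordinate of $S_{l+1}-F_{l+1}(S_l)$ exceeds a fixed $c_0>0$ in absolute value.

Conditionally, such a coordinate is an average $\overline U$ of $n$ i.i.d. centered variables with $|U|\le C(1+|z|^{2p})$. Hence $\mathbb E_l\exp(a|U|^{1/p})\le C$ for some fixed $a>0$.

Put $V=\min\{U,n\}$ and $\theta=\frac a2n^{1/p-1}$. Then $\mathbb E_lV\le0$ and $\theta V_+\le\frac a2|U|^{1/p}$. The inequality $e^y\le1+y+y^2e^{y_+}$ gives $\mathbb E_le^{\theta V}\le e^{C\theta^2}$. The conditional probability of $\overline U>c_0$ is therefore at most
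$$Cn\,e^{-an^{1/p}}+\exp\big(-c_0n\theta+Cn\theta^2\big).$$
Since $\theta\to0$, this is at most $e^{-c_1n^{1/p}}$ for some $c_1>0$ and all large $n$. The same bound holds for $-U$. A union bound over $e^{c_1n^{1/p}/2}$ layers proves the lower bound.

**Step 4: the upper bound in (ii).** While $|S_l-s_\star|\le\varepsilon$, the conditional mean of $z_1^{(l)}$ is bounded and its conditional variance is at least $K_\star-\varepsilon$. The event
$$z_1^{(l)}>\big(n(K_\star+\varepsilon)/C_W\big)^{1/(2p)}$$
thus has conditional probability at least $e^{-C_1n^{1/p}}$, and it forces $T_\varepsilon\le l+1$. Hence $\mathbb P(T_\varepsilon>L+1)\le\exp(-Le^{-C_1n^{1/p}})$. This tends to zero for $L=\lceil e^{2C_1n^{1/p}}\rceil$. Stability was not used in this step. $\square$

## 5 Classification of Activation Functions

Proposition 6 requires a state of positive energy. In this section we determine exactly which activations have one. We show that the energy increases with $K$, compute its limit, and read off the classification from that limit.

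### 5.1 A Monotonicity Formula

**Lemma 10.** For every activation and every state,
$$\partial_K\mathcal E(\mu,K)=\frac1{2K^2}\int_{\mathbb R}\big((z-\mu)\sigma'(z)-\sigma(z)\big)^2e^{-(z-\mu)^2/2K}dz\ \ge0 .$$

*Proof.* Put $y=z-\mu$ and $w=e^{-y^2/2K}$. Differentiating (5) gives
$$2K^2\,\partial_K\mathcal E=\int\Big(y^2\sigma'^2+2\sigma^2-\frac{y^2\sigma^2}{K}\Big)w .$$
Since $w'=-yw/K$, integration by parts gives $\int y^2\sigma^2w/K=\int(\sigma^2+2y\sigma\sigma')w$. After this substitution the integrand is $(y\sigma'-\sigma)^2w$. $\square$

Consequently
$$\mathcal E_\infty(\mu):=\lim_{K\to\infty}\mathcal E(\mu,K)=\sup_{K>0}\mathcal E(\mu,K)$$
exists in $(-\infty,\infty]$. We say that $\sigma$ has *slopes* $\alpha_-,\alpha_+$ if $\sigma'-\alpha_-\in L^2(-\infty,0)$ and $\sigma'-\alpha_+\in L^2(0,\infty)$.

**Lemma 11.** If $\mathcal E_\infty(0)<\infty$, then $\sigma$ has slopes. If $\sigma$ has slopes $\alpha_\pm$, then for every $\mu$,
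$$\mathcal E_\infty(\mu)=\int_{-\infty}^0(\sigma'-\alpha_-)^2+\int_0^\infty(\sigma'-\alpha_+)^2-2(\alpha_+-\alpha_-)\sigma(0)-(\alpha_+^2-\alpha_-^2)\,\mu . \tag{12}$$

*Proof.* **Step 1: existence of the slopes.** Integrating Lemma 10 over $K\ge1$ and using Tonelli's theorem, we obtain
$$\mathcal E_\infty(0)-\mathcal E(0,1)=\int_{\mathbb R}(z\sigma'-\sigma)^2\,\frac{1-e^{-z^2/2}}{z^2}\,dz .$$
Put $h=\sigma(z)/z$, so that $z\sigma'-\sigma=z^2h'$. If the left side is finite, then $zh'\in L^2(1,\infty)$. By the Cauchy–Schwarz inequality $h'\in L^1(1,\infty)$, so $h$ has a finite limit $\alpha_+$ at $+\infty$.

Hardy's inequality (Hardy et al., 1952, Theorem 328) states that
$$\int_0^\infty\Big(\int_z^\infty\psi\Big)^2dz\le4\int_0^\infty z^2\psi(z)^2\,dz\qquad\text{for }\psi\ge0 .$$
With $\psi=|h'|1_{(1,\infty)}$ it gives $h-\alpha_+\in L^2(1,\infty)$. Hence $\sigma'-\alpha_+=(h-\alpha_+)+zh'$ lies in $L^2(1,\infty)$. It also lies in $L^2(0,1)$, because $\sigma'$ is locally bounded. The negative half-line is treated in the same way.

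**Step 2: the limit.** Suppose that $\sigma$ has slopes $\alpha_\pm$, and fix $\mu$. Write
$$\sigma(\mu+y)=\ell(y)+u(y),\qquad \ell(y)=\alpha_\pm y\ \text{ for }\pm y\ge0 .$$
Then $u'\in L^2(\mathbb R)$ and $u(0)=\sigma(\mu)$. With $w=e^{-y^2/2K}$, consider the symmetric form $B(\varphi,\psi)=\int(\varphi'\psi'-\varphi\psi/K)w\,dy$. For $\psi\in\{\ell,u\}$,
$$B(\ell,\psi)=\alpha_-\int_{-\infty}^0(\psi w)'+\alpha_+\int_0^\infty(\psi w)'=-(\alpha_+-\alpha_-)\psi(0).$$
Therefore
$$\mathcal E(\mu,K)=B(\ell+u,\ell+u)=B(u,u)-2(\alpha_+-\alpha_-)\sigma(\mu).$$

For $y>R$ we have $|u(y)|\le|u(R)|+\sqrt{y-R}\,\|u'\|_{L^2(R,\infty)}$, and similarly on the negative side. So for every $\eta>0$ there is $C_\eta$ with $u(y)^2\le C_\eta+\eta|y|$. It follows that
$$\frac1K\int u^2w\le C_\eta\sqrt{2\pi/K}+2\eta ,$$
and the left side tends to zero as $K\to\infty$. By monotone convergence, $B(u,u)\to\int u'^2$. Thus
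$$\mathcal E_\infty(\mu)=\int_{-\infty}^\mu(\sigma'-\alpha_-)^2+\int_\mu^\infty(\sigma'-\alpha_+)^2-2(\alpha_+-\alpha_-)\sigma(\mu).$$

**Step 3: dependence on $\mu$.** The last expression is locally absolutely continuous in $\mu$. Almost everywhere, its derivative is
$$(\sigma'-\alpha_-)^2-(\sigma'-\alpha_+)^2-2(\alpha_+-\alpha_-)\sigma'=\alpha_-^2-\alpha_+^2 .$$
This gives (12). $\square$

### 5.2 The Classification Theorem

We divide the activations into three classes.

- $\sigma$ is **rigid** if $\sigma(z)=\alpha(z-z_0)$ or $\sigma(z)=\alpha|z-z_0|$ for some $\alpha\ne0$ and $z_0\in\mathbb R$.
- $\sigma$ is **subcritical** if it is not rigid and, for some $\alpha\in\mathbb R$,
$$\int_{\mathbb R}\big(\sigma'(z)-\alpha\operatorname{sgn}z\big)^2dz\le4\alpha\,\sigma(0). \tag{13}$$
- $\sigma$ is **tunable** otherwise.

**Theorem 12.** An activation has a critical initialization if and only if it is not subcritical. It has a stable initialization if and only if it is tunable. More precisely:

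(i) If $\sigma$ is tunable, some state satisfies (7). The alternating initialization at this state attains the multipliers $0$ and $\Lambda$ for every $\Lambda\in\mathbb R$.

(ii) If $\sigma$ is rigid, it has a critical initialization, and every initialization at the edge has a multiplier equal to $1$.

(iii) If $\sigma$ is subcritical, no initialization is at the edge. Moreover, for any sequence of hyperparameters, periodic or not, whose trajectory $(s^{(l)})$ is bounded, there are $C$ and $\nu<1$ such that $G_L\le C\nu^L$ for all $L$.

*Proof.* **Step 1: a tunable activation has a state of positive energy.** Suppose that $\mathcal E\le0$ at every state. Then $\mathcal E_\infty\le0$ on $\mathbb R$. By Lemma 11, $\sigma$ has slopes and $\mathcal E_\infty$ is the affine function (12). An affine function that is bounded above is constant, so $\alpha_+^2=\alpha_-^2$.

If $\alpha_+=\alpha_-$, then (12) gives $\int(\sigma'-\alpha_+)^2\le0$, so $\sigma$ is affine and hence rigid. If $\alpha_+=-\alpha_-$, then $\mathcal E_\infty(0)\le0$ is inequality (13) with $\alpha=\alpha_+$. In neither case is $\sigma$ tunable.

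**Step 2: proof of (i).** By Step 1 and continuity, there is $K_\star$ such that $\mathcal E(\mu,K_\star)>0$ for all $\mu$ in an open interval.

For exponentially bounded $\psi$, the function $\mu\mapsto\langle\psi\rangle_{\mu,K_\star}$ is entire. Up to a nonvanishing factor and a rescaling of $\mu$, it is the two-sided Laplace transform of $\psi(z)e^{-z^2/2K_\star}$. It therefore vanishes identically only if $\psi=0$ almost everywhere.

If $f_K=\frac12f_{\mu\mu}$ vanished identically in $\mu$, then $f=a\mu+b$, and so $\sigma(z)=az+b$. If $g_\mu$ vanished identically, then $\sigma^2$ would be constant, and by continuity so would $\sigma$. Both cases are excluded. The zeros of $f_Kg_\mu$ are thus isolated, and some point of the interval satisfies (7). Proposition 6 gives the rest of (i).

**Step 3: proof of (ii).** For a rigid activation, $\langle\sigma'^2\rangle=\alpha^2$ and $g=\alpha^2\big(K+(\mu-z_0)^2\big)$. By (4), $C_b=-(\mu_\star-z_0)^2$, so the edge forces $\mu_\star=z_0$. Every Jacobian then has bottom row $(0,1)$, and so does every product of Jacobians. Hence $1$ is a multiplier. With centered weights the other multiplier is $0$, so that initialization is critical.

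**Step 4: a subcritical activation has negative energy.** By (13), $\sigma$ has slopes $\alpha_\pm=\pm\alpha$, and (12) gives $\mathcal E\le\mathcal E_\infty\le0$.

Suppose that $\mathcal E(\mu,K)=0$ at some state. By monotonicity, $\mathcal E(\mu,\cdot)$ vanishes on $[K,\infty)$. Lemma 10 then gives $(z-\mu)\sigma'=\sigma$ almost everywhere, so $\sigma(z)/(z-\mu)$ is constant on each side of $\mu$. These constants must be the slopes. Thus $\sigma(z)=\alpha|z-\mu|$ is rigid, a contradiction.

Hence $\mathcal E<0$ everywhere, and no initialization is at the edge. By (6), it also follows that $\sigma$ has no zero.

**Step 5: decay of the gradient factor.** Put $N=K\langle\sigma'^2\rangle/\langle\sigma^2\rangle$. By Step 4, $N<1$ at every state. Suppose that the trajectory stays in the set $\{|\mu|\le R,\ 0<K\le R\}$.

On this set $\langle\sigma'^2\rangle$ is bounded. The function $\langle\sigma^2\rangle$ is bounded away from zero, since it extends continuously to $K=0$ with the value $\sigma(\mu)^2>0$. Thus $N\to0$ uniformly as $K\to0$, and compactness gives $N\le\nu<1$ on the whole set.

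Since $K^{(l+1)}\ge C_W^{(l+1)}\langle\sigma^2\rangle_{s^{(l)}}$, we obtain
$$C_W^{(l+1)}\langle\sigma'^2\rangle_{s^{(l)}}\le\nu\,\frac{K^{(l+1)}}{K^{(l)}} .$$
The product telescopes, and $G_L\le(R/K^{(1)})\,\nu^L$. $\square$

Part (iii) includes trajectories with $K^{(l)}\to0$, so operating at a vanishing kernel does not help a subcritical activation.

**Corollary 13.** A non-affine activation is tunable unless $\sigma(z)/|z|$ converges to the same finite nonzero limit as $z\to+\infty$ and as $z\to-\infty$. In particular, the following activations are tunable: RePU, MRePU, sigmoid, softplus, tanh, sine, ReLU, GELU, SWISH, and every polynomial of degree at least two.

*Proof.* A non-affine rigid activation has such a limit. If (13) holds, then $\alpha\ne0$ because $\sigma$ is not constant. The Cauchy–Schwarz inequality then gives $\sigma(z)=\alpha|z|+O(|z|^{1/2})$ as $|z|\to\infty$. $\square$

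**Two sharp thresholds.** For the smoothed absolute value $\sigma(z)=\sqrt{1+z^2}-c$, the left side of (13) is finite only for $\alpha=1$, where it equals $4-\pi$. The right side is $4(1-c)$. This activation is therefore tunable for $c>\pi/4$ and subcritical for $c\le\pi/4$.

For softplus, the slopes are $0$ and $1$, and each integral in (12) equals $\log2-\frac12$. Hence $\mathcal E_\infty(\mu)=-1-\mu$. Its energy is strictly increasing in $K$, so softplus can be placed at the edge with mean preactivation $\mu_\star$ exactly when $\mu_\star<-1$.

## 6 Conclusion

The failure of RePU networks at initialization comes from the centering of the weights. The ratio $\chi_\parallel/\chi_\perp=(2p-1)/p$ holds for every independent Gaussian initialization. Once the weights have a mean of order $1/n$, however, $\chi_\parallel$ is only one entry of a $2\times2$ matrix whose eigenvalues can be moved. Unmodified RePU networks of every order can then be made critical or stable. The stable ones preserve gradients up to depth $o(n)$ and keep their kernel for $\exp(\Theta(n^{1/p}))$ layers.

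The same mechanism works for every activation outside two explicit families. Affine functions and absolute values can be made critical but not stable. The other functions satisfying (13), all of which grow like a multiple of $|z|$, cannot reach the edge at all.

These results concern initialization, and we make no claim about training or accuracy. The stability is local, so the inputs should be normalized to place the first layer near the fixed point. It remains open to describe all activations for which, as for RePU, a layer-independent rule suffices.
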